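# Computability-theoretic learning complexity: a short proof of the epitomization theorem

Claude

*Autonomous unpublished manuscript*

The fundamental epitomization theorem of Case & Kötzing says that, for a robust learning criterion, the epitomizing sets, the generating sets and the complete sets coincide. We derive it from two observations: invertible images form a symmetric relation, and reductions can themselves serve as learners. The second observation replaces a general realization proposition, on which the published proof depends and which is false. Our proof covers every set of computable operators. It also covers arbitrary sets of operators if every subset-closed family counts as a learning criterion, as in the published proof. Under the literal definitions, one implication can fail for uncountable sets of operators, and we give a counterexample. Finally, we show that self-learning sets are epitomizers without using a recursion theorem.

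**Keywords: inductive inference; epitomizers; robustness; completeness; self-learning sets**

## 1. Introduction

This study belongs to the theory of learning computable functions in the limit, begun by Gold [1].

A learner reads the values of a function one at a time, say $1,2,4,8,\ldots$, and repeatedly guesses a program for the whole function. A *learning criterion* says what the learner may remember and which sequences of guesses count as success. To show that one criterion is not subsumed by another, one needs a set of functions learnable under the first but not under the second. An *epitomizer* for the first criterion is a single set that serves this purpose whenever any set does.

Freivalds *et al.* [2] considered such sets, under the name *characteristic*, in their work on intrinsic complexity. Case & Kötzing [3,4] attached to each set $\mathfrak C$ of operators a reducibility and a notion of robustness. Their fundamental epitomization theorem [4, theorem 3.7] identifies the epitomizers of a robust criterion with its generators and with its complete sets. We know of no proof other than theirs.

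That proof is a cycle of three arguments about operators and their left inverses. It also uses the assertion [4, proposition 2.1] that every subset-closed family of sets of computable functions is the family of learnable sets of some criterion. We simplify it in two ways.

(a) We use the symmetry between an operator and its left inverse once, at the outset. The sets generated by $\mathcal S$ are then just the sets reducible to $\mathcal S$, so generation and completeness become the same equation.

(b) We dispense with the general realization assertion. Only one auxiliary criterion is needed, and its learners are constant functions, each naming a reduction.

The second change also closes a gap. The proof of [4, proposition 2.1] needs a separate learner for each member of a possibly uncountable family, but there are only countably many learners. The proposition is in fact false. So is the theorem, if it is read literally for arbitrary uncountable sets of operators. Every set of operators to which it is applied in [4] is countable.

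Several ingredients are due to Case & Kötzing. They test an epitomizer against the family it generates, and they exchange an operator with its left inverse to show that robust criteria are closed downward [4, proposition 3.6]. The order-theoretic principle in the background is folklore: the elements below a given element form the least downward closed set containing it.

Section 2 fixes notation, and §3 contains the whole proof of the main theorem (theorem 3.3). Two supplements follow. Section 4 gives the counterexample. Section 5 treats the companion result that self-learning sets [5] are epitomizers [4, theorem 6.6], and removes from its proof the linear time version of Case's operator recursion theorem [6].

## 2. Mathematical preliminaries

### (a) Notation and definitions

We follow [4,7]. The sets of partial computable and of total computable functions $\mathbb N\to\mathbb N$ are $\mathcal P$ and $\mathcal R$, and $\varphi$ is an acceptable programming system. We write $g[i]$ for the sequence $g(0),\ldots,g(i-1)$, which is undefined if one of its entries is. Tuples, finite sequences and the extra symbol '?' are coded as numbers where necessary.

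An *operator* is a map $\Theta:\mathcal P\to\mathcal P$. It is *effective* iff a program for $\Theta(g)$ can be computed from any program for $g$; likewise for operators with two arguments. There are only countably many effective operators.

### (b) Learning in the limit

A *learning criterion* is a triple $I=(\mathcal C,\beta,\delta)$. Here $\mathcal C\subseteq\mathcal P$ is the set of admissible learners. The map $\beta$ assigns to a learner $h$ and a target $g\in\mathcal R$ a possibly partial sequence of conjectures $\beta(h,g)$; the standard example is $\mathbf G(h,g)(i)=h(g[i])$. The relation $\delta$ says which sequences are acceptable for which targets. Neither $\beta$ nor $\delta$ is required to be computable. Put

$$I(h)=\{g\in\mathcal R\mid(\beta(h,g),g)\in\delta\}.$$

An admissible $h$ *learns* $\mathcal S$ iff $\mathcal S\subseteq I(h)$. The family of sets learned by some admissible learner is $\mathfrak S(I)$. It is closed under subsets.

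By an *abstract criterion* $I$ we mean an arbitrary subset-closed family $\mathfrak S(I)$ of subsets of $\mathcal R$. The two notions are treated as interchangeable in [4]. We keep them apart, and a criterion is a triple unless we say otherwise.

## 3. Concept definitions and the fundamental theorem

We first restate the concepts of [4, definition 3.4]. They apply to both kinds of criteria.

**Definition 3.1.** Let $\mathfrak C$ be a set of operators, $I$ a criterion and $\mathcal S,\mathcal T\subseteq\mathcal R$. A pair $(\Theta,\hat\Theta)\in\mathfrak C\times\mathfrak C$ *reduces* $\mathcal T$ to $\mathcal S$ iff

$$\forall g\in\mathcal T:\quad \Theta(g)\in\mathcal S\ \text{ and }\ \hat\Theta(\Theta(g))=g. \tag{3.1}$$

If such a pair exists, we write $\mathcal T\le^{\mathfrak C}\mathcal S$. If it can be chosen with $\Theta(\mathcal T)=\mathcal S$, we call $\mathcal S$ a *copy* of $\mathcal T$.[^1] Let $\mathrm{Red}(\mathcal S)=\{\mathcal T\subseteq\mathcal R\mid\mathcal T\le^{\mathfrak C}\mathcal S\}$.

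(a) $I$ is *$\mathfrak C$-robust* iff every copy of a member of $\mathfrak S(I)$ is in $\mathfrak S(I)$.

(b) $\mathcal S$ *$\mathfrak C$-epitomizes* $I$ iff $\mathcal S\in\mathfrak S(I)$ and, for every $\mathfrak C$-robust $J$, $\mathcal S\in\mathfrak S(J)$ implies $\mathfrak S(I)\subseteq\mathfrak S(J)$.[^2]

(c) $\mathcal S$ *$\mathfrak C$-generates* $I$ iff $\mathfrak S(I)$ consists exactly of the copies of subsets of $\mathcal S$.

(d) $\mathcal S$ is *$\le^{\mathfrak C}$-complete* for $I$ iff $\mathcal S\in\mathfrak S(I)\subseteq\mathrm{Red}(\mathcal S)$.

**Proposition 3.2.** *For any $\mathfrak C$, the members of $\mathrm{Red}(\mathcal S)$ are exactly the copies of subsets of $\mathcal S$. Hence a criterion is $\mathfrak C$-robust iff its learnable sets are closed downward under $\le^{\mathfrak C}$.*

*Proof.* In (3.1), $\Theta$ and $\hat\Theta$ restrict to mutually inverse bijections between $\mathcal T$ and $\Theta(\mathcal T)$. Being a copy is therefore symmetric. Now $\mathcal T\le^{\mathfrak C}\mathcal S$ says that a subset of $\mathcal S$ is a copy of $\mathcal T$, which gives the first claim. The second follows because subsets of learnable sets are learnable. ∎

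**Theorem 3.3 (Fundamental epitomization theorem).** *Suppose that the set of operators $\mathfrak C$ contains the identity and is closed under composition. For a $\mathfrak C$-robust criterion $I$ and a set $\mathcal S\subseteq\mathcal R$, consider these statements.*

(a) *$\mathcal S$ $\mathfrak C$-epitomizes $I$.*

(b) *$\mathcal S$ $\mathfrak C$-generates $I$.*

(c) *$\mathcal S$ is $\le^{\mathfrak C}$-complete for $I$.*

*Then* (b)⇔(c)⇒(a). *All three are equivalent if $\mathfrak C$ is countable, in particular if it consists of effective operators. If abstract criteria are used throughout, all three are equivalent for every such $\mathfrak C$.*

*Proof.* The identity makes $\le^{\mathfrak C}$ reflexive. It is also transitive, since successive reductions $(\Theta,\hat\Theta)$ and $(\Gamma,\hat\Gamma)$ compose to $(\Gamma\circ\Theta,\hat\Theta\circ\hat\Gamma)$.

'(b)⇔(c)': By proposition 3.2, reflexivity and the robustness of $I$, both say that $\mathfrak S(I)=\mathrm{Red}(\mathcal S)$.

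'(c)⇒(a)': If $J$ is robust and $\mathcal S\in\mathfrak S(J)$, then $\mathfrak S(I)\subseteq\mathrm{Red}(\mathcal S)\subseteq\mathfrak S(J)$.

'(a)⇒(c)': Take a criterion $J$ with $\mathfrak S(J)=\mathrm{Red}(\mathcal S)$. It is robust by transitivity and proposition 3.2, and $\mathcal S\in\mathfrak S(J)$ by reflexivity. So (a) gives $\mathcal S\in\mathfrak S(I)\subseteq\mathrm{Red}(\mathcal S)$.

As an abstract criterion, $J$ is $\mathrm{Red}(\mathcal S)$ itself. To obtain a triple when $\mathfrak C$ is countable, list the pairs in $\mathfrak C\times\mathfrak C$, with repetitions allowed. Admit the constant learners $\lambda x.n$ for $n\in\mathbb N$, use $\mathbf G$, and accept $(p,g)$ iff pair number $p(0)$ reduces $\{g\}$ to $\mathcal S$. By (3.1), $\lambda x.n$ learns $\mathcal T$ iff pair number $n$ reduces $\mathcal T$ to $\mathcal S$. ∎

**Remark 3.4.** The proof of (c)⇒(a) uses no hypothesis on $\mathfrak C$ or $I$.

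## 4. Uncountable sets of operators

Theorem 3.3 leaves out one case of the statement printed in [4]: the implication (a)⇒(c), for triples and uncountable $\mathfrak C$. We show that it can fail there. The diagonal step below is the standard proof that the ideal of sets of density zero is not countably generated.

**Theorem 4.1.** *There are a set of operators $\mathfrak C$, containing the identity and closed under composition, and a $\mathfrak C$-robust criterion $I$ with a $\mathfrak C$-epitomizer that is not $\le^{\mathfrak C}$-complete for $I$.*

*Proof.* List $\mathcal R$, non-effectively and without repetition, as $g_0,g_1,\ldots$. Call $\mathcal T\subseteq\mathcal R$ *thin* iff $\{n\mid g_n\in\mathcal T\}$ has asymptotic density zero. Let $\mathfrak C$ consist of all operators that map thin sets to thin sets. It contains the identity and is closed under composition. We specify operators only on $\mathcal R$, since their other values do not matter.

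Let $\mathcal S=\{g_{2^n}\mid n\in\mathbb N\}$, and let $I=(\mathcal P,\mathbf G,\delta)$ with $\delta$ always true. Every subset of $\mathcal R$ is in $\mathfrak S(I)$, so $I$ is robust. A reduction of $\mathcal R$ to $\mathcal S$ would put $\mathcal R$ inside the thin set $\hat\Theta(\mathcal S)$. Hence $\mathcal S$ is not complete.

To see that $\mathcal S$ is an epitomizer, let $J$ be robust with $\mathcal S\in\mathfrak S(J)$. We must show that $\mathcal R\in\mathfrak S(J)$.

Given a thin $\mathcal T$, let $\Theta(g_n)=g_{2^n}$ for all $n$. Let $\hat\Theta$ invert $\Theta$ on $\Theta(\mathcal T)$ and take the value $g_0$ elsewhere. Both operators map all of $\mathcal R$ into a thin set, so both are in $\mathfrak C$. Thus $\mathcal T\le^{\mathfrak C}\mathcal S$, and every thin set is in $\mathfrak S(J)$.

List the admissible learners of $J$ as $h_0,h_1,\ldots$, with repetitions allowed. If no $J(h_i)$ were cofinite in $\mathcal R$, we could choose $n_i\ge2^i$ with $g_{n_i}\notin J(h_i)$. Then $\{g_{n_i}\mid i\in\mathbb N\}$ would be thin and learned by no $h_i$. So some $J(h_i)$ contains $\{g_n\mid n\ge k\}$ for some $k$.

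The shifts $g_n\mapsto g_{n+k}$ and $g_n\mapsto g_{\max(n-k,0)}$ are in $\mathfrak C$ and reduce $\mathcal R$ to this $J(h_i)$. By proposition 3.2, $\mathcal R\in\mathfrak S(J)$. ∎

The diagonal step also shows that no triple learns exactly the thin sets, which refutes [4, proposition 2.1].

## 5. Self-learning epitomizers

We now apply remark 3.4 to self-learning sets. In [4], the operator recursion theorem supplies programs that know their own codes. We observe that such a program can read its code from its input, because it is itself the current datum. The device is akin to the self-application in Kleene's proof of the recursion theorem (see [7]), but here the learner already performs it.

Let $\mathbf{LL}$ be the set of linear time computable functions $e$ with a linear time computable left inverse $e^{-1}$. We take pairing and its projections $\pi_1,\pi_2$ to be linear time computable. We keep the standing assumption on the programming system made in [4, (2.1)]: there is an $s\in\mathbf{LL}$ with

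$$\forall b,w,x:\quad\varphi_{s(b,w)}(x)=\varphi_b(w,x). \tag{5.1}$$

Write $e\circ\mathcal T=\{e\circ g\mid g\in\mathcal T\}$. The following notions come from [4, definition 6.5], except that we require the first only for $e\in\mathbf{LL}$.

**Definition 5.1.** A criterion $I=(\mathcal P,\beta,\delta)$ is *computably element-wise robust* iff some effective $\Psi$ satisfies $e\circ I(h)\subseteq I(\Psi(h,e))$ for all $h\in\mathcal P$ and $e\in\mathbf{LL}$.

It is *data normal* iff there are $f,d\in\mathcal R$ and an effective $\hat\Psi$ such that the following hold for all $h\in\mathcal P$, $g\in\mathcal R$ and $i\in\mathbb N$.

(a) $\beta(h,g)(i)=h(x_i)$, where $x_i=f(g[i],\beta(h,g)[i])$ is the learner's $i$th input.

(b) $d(x_0)={?}$, and $d(x_i)=g(i-1)$ whenever $i>0$ and $x_i$ is defined.

(c) $I(h)\subseteq I(\hat\Psi(h))$ and $\hat\Psi(h)(x_0)={?}$.

**Theorem 5.2.** *Let $I=(\mathcal P,\beta,\delta)$ be computably element-wise robust and data normal, and put*

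$$h_0(x)=\begin{cases}?,&\text{if }d(x)={?},\\ \varphi_{d(x)}(x),&\text{otherwise.}\end{cases}$$

*Suppose that, for each $e\in\mathbf{LL}$, the set $\mathfrak C$ contains the operator $g\mapsto e\circ g$ and a left inverse for it on $\mathcal R$.[^3] Then $I(h_0)$ is $\le^{\mathfrak C}$-complete for $I$ and $\mathfrak C$-epitomizes $I$.*

*Proof.* Let $h\in\mathcal P$. For each $b$, put $e_b=\lambda w.s(b,w)\in\mathbf{LL}$ and $k_b=\hat\Psi(\Psi(h,e_b))$. Then $k_b$ learns $e_b\circ I(h)$, and a program for $k_b$ is computable from $b$. Let $a$ be any program with

$$\varphi_a(w,x)=k_b(x),\quad\text{where }b=\pi_1(s^{-1}(d(x))), \tag{5.2}$$

the value being undefined if $d(x)={?}$. The right-hand side does not mention $a$, so no fixed point is involved.

If $d(x)=e_a(w)$, then $b=a$ in (5.2), and so

$$h_0(x)=\varphi_{s(a,w)}(x)=\varphi_a(w,x)=k_a(x).$$

On a target $g\in e_a\circ I(h)$, every input after the first has this form, by definition 5.1(b). On the first input, both learners answer '?'. By definition 5.1(a) and induction, $\beta(h_0,g)=\beta(k_a,g)$ as partial sequences.

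Therefore $e_a\circ I(h)\subseteq I(h_0)$, and every set learned by $h$ reduces to $I(h_0)$. As $h$ was arbitrary, the learnable set $I(h_0)$ is complete. By remark 3.4, it is an epitomizer. ∎

[^1]: In the notation of [4], the copies of $\mathcal T$ are the sets $\Theta(\mathcal T)$ with $\Theta\in\mathrm{LInv}(\mathfrak C;\mathcal T)$.

[^2]: The definition in [4] also asks for the converse implication, which is automatic from $\mathcal S\in\mathfrak S(I)$.

[^3]: Theorem 6.6 of [4] is stated for a set $\mathfrak C^{\mathbf{LL}}_{\mathrm{ew}}$ of element-wise operators, and its proof takes that set to have this property. We assume the property explicitly because [4, definition 3.2], read literally, admits only maps $g\mapsto\lambda x.u(g(x),x)$ with $u$ one-to-one.
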